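# Buffering and Scheduling with Limited Knowledge: Additive Bounds, Tight for Buffers of at Least Logarithmic Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A queue with room for $B\ge2$ packets receives packets of work at most $W$ and profit at most $V$. Up to $M\ge1$ packets per cycle reveal their work and profit only after one cycle of processing. Cohen and Scalosub gave a randomized $O(M\log W\log V)$-competitive algorithm for this problem and a lower bound of $\Omega(\min\{VW,M\})$, and left the gap open.

We give a randomized algorithm that knows $M$ and $W$ and has competitive ratio
$$O\Big(M+\frac{\log W}{\log\min\{B,\log W\}}+\frac{\sqrt M\,\log W}{B}\Big).$$
This is $O(M+\log^2W)$ for every $B\ge2$ and every $V$. If $B\ge\log W$ or $M\ge\log^2W$, we close the gap: the optimal randomized ratio against an oblivious adversary is
$$\Theta\Big(\min\Big\{VW,\ M+\min\Big\{\log V,\frac{\log W}{\log\log W}\Big\}\Big\}\Big).$$
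For $B\ge\log W$ this ratio is attained without knowing $M$. The logarithmic threshold on the buffer is inherent: for $M=V=1$, a constant ratio is possible if and only if $B=\Omega(\log W)$.

## 1. Introduction

A network element often has to process a packet before it can tell how valuable the packet is and how long it will take. If the buffer is finite, it must discard traffic that it has never inspected. Cohen and Scalosub [1] introduced a competitive model of this situation.

Their algorithm loses profit in two ways. It parses one of up to $M$ unknown packets per cycle, and it concentrates on one of $\log W\log V$ classes of packets. Its guarantee is the product of the two losses. We show that the product can be avoided. A random sample of a feasible schedule needs less buffer space and less processor time than the schedule itself, and the spare capacity can serve many classes at once.

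An example shows the main difficulty. Suppose that packets of equal profit and works $W,W/4,W/16,\dots$ arrive, each just when an uninterrupted processor would finish its predecessor. An offline algorithm sends them all using one slot. An algorithm that spends every second cycle parsing other traffic finishes almost none of them before the sequence ends, and then keeps only what fits in its buffer. Thus a constant slowdown can cost a factor of order $(\log W)/B$. Our upper bounds account for this effect, and one of our lower bounds shows that no parsing strategy removes it entirely.

### 1.1 System Model

We use the model of [1]. A packet $p$ has work $w(p)\in\{1,\dots,W\}$ and profit $v(p)\in\{1,\dots,V\}$, where $W\ge2$ and $V\ge1$ are powers of two. The buffer has $B\ge2$ slots. Every cycle has three steps:

1. Finished packets are transmitted.
2. New packets arrive, and the algorithm may drop arriving or stored packets.
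3. One stored packet may receive one unit of processing.

Processing may be interrupted and resumed, in any order. The work and profit of a *$K$-packet* are known on arrival. Those of a *$U$-packet* are revealed by its first unit of processing, called *parsing*. At most $M\ge1$ $U$-packets arrive in a cycle.

The throughput of an algorithm is the total profit it transmits. A randomized algorithm is $c$-competitive if, on every fixed finite input, its expected throughput is at least $1/c$ times that of a clairvoyant optimum OPT with the same buffer. Let $\rho=\rho(M,B,V,W)$ be the infimum of the achievable ratios when the four parameters are known.

Logarithms are to base two. Throughout,
$$L=1+\log W,\qquad \ell=1+\log V,\qquad H=\frac{L}{\log\min\{B,L\}},$$
so that $L/\log L\le H\le L$.

### 1.2 Related Work

The closest work is [1], which also appears in the thesis [2]. It proves $\rho=O(ML\ell)$ and $\rho=\Omega(\min\{VW,M\})$, and lists closing the gap as its first open question. We know of no later improvement of either asymptotic bound.

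For known packets, Keslassy et al. [3] studied heterogeneous work. Chuprikov et al. [4] added heterogeneous profits and proved linear lower bounds for natural priority policies. Canetti and Irani [5] and Azar and Gilon [6] proved randomized lower bounds for preemptive scheduling with deadlines, and [6] also treats FIFO buffers. Theorem 1 adapts their method, which uses geometrically spaced job types, to an unordered buffer.

Nested jobs of rapidly decreasing length are a standard source of deterministic lower bounds for unweighted throughput [7, 8]. Theorem 2 uses such nesting to hide packets from a randomized algorithm. The sources of our algorithmic tools are given in Section 3.

### 1.3 Our Contribution

Our main result (Theorem 4) is that, for all $M\ge1$ and $B\ge2$,
$$\rho=O\big(M+H+\sqrt M\,L/B\big).$$
This bound does not depend on $V$, and it is both $O(ML)$ and $O(M+L^2)$. The algorithm uses the value of $M$, which the algorithm of [1] does not. A simpler algorithm that does not use $M$ has ratio $O(M+H+MH/B)$, and a variant of it has ratio $O(M+\ell+(M+L)\ell/B)$ (Theorem 3).

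Together with the lower bounds of Section 2, these results determine $\rho$ up to an absolute constant factor in the following ranges (Corollary 5).

| Range | Optimal ratio $\rho$ |
|---|---|
| $B\ge\log W$ | $\Theta(\min\{VW,\ M+\min\{\ell,L/\log L\}\})$ |
| $M\ge\log^2W$ | $\Theta(\min\{VW,M\})$ |
| $V\ge W$, and either $M\le(B/\log B)^2$ or $M\ge(L/B)^2$ | $\Theta(\min\{VW,\ M+H\})$ |

For uniform profits, we improve the bound $O(ML)$ of [1] to $O(M+L/B)$, and show that the second term is necessary up to a factor $O(\log(2+L/B))$. Outside the ranges in the table we do not determine $\rho$ in general.

## 2. Lower Bounds

We use the following result of Cohen and Scalosub [1, Corollary 4]: for $W\ge2$ and $M\ge1$,
$$\rho=\Omega(\min\{VW,M\}).\tag{1}$$
We add two further bounds. By Yao's principle, each proof may fix a deterministic algorithm and a distribution over inputs.

### 2.1 Known packets

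**Theorem 1.** *For every $B\ge2$, $\rho=\Omega(\min\{\ell,H\})$, even if all packets are known on arrival.*

*Proof.* Let
$$k=1+\Big\lfloor\min\Big\{\log V,\ \frac{\log W}{\log(2\min\{B,L\})}\Big\}\Big\rfloor .$$
Then $k\le L$ and $k=\Omega(\min\{\ell,H\})$, and we may assume $k\ge2$. Put $Q=2\min\{B,k\}\ge4$. For $1\le j\le k$, a packet of *level* $j$ has work $w_j=Q^{j-1}\le W$ and profit $v_j=2^{j-1}\le V$.

The input consists of $N$ independent phases. In the first cycle of a phase, $B$ packets of every level arrive, and nothing else arrives in the phase. The phase lasts $Bw_J$ cycles, where $J\in\{1,\dots,k\}$ satisfies $\Pr[J\ge j]=2^{1-j}$. By taking the packets of level $J$, an offline algorithm gains $B\,\mathbb E[v_J]=B(k+1)/2$ per phase.

Consider the at most $B$ packets that the online algorithm holds after the arrivals of a phase. They are independent of $J$. Give such a packet of level $j$ a credit of $v_j$ if $j\le J$. Otherwise give it $v_j/w_j$ for each cycle in which it is processed during the phase. Every packet finished during the $N$ phases collects at least its profit.

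Since $v_j\Pr[J\ge j]=1$, the expected credit of the first kind is at most $B$ per phase. We bound the second kind in two ways. As $v_j/w_j$ decreases with $j$, its expectation is at most
$$\sum_{i<k}2^{-i}Bw_i\frac{v_{i+1}}{w_{i+1}}\le\frac{Bk}{Q}.$$
Also, one packet of level $j$ receives in expectation at most
$$\sum_{i<j}2^{-i}Bw_i\frac{v_j}{w_j}\le\frac B2\sum_{d\ge1}\Big(\frac2Q\Big)^d\le\frac{2B}{Q},$$
for a total of at most $2B^2/Q$. By the choice of $Q$, one of the two totals is at most $B$.

The expected online throughput is therefore at most $2BN+BV$, where the last term covers the final contents of the buffer. Letting $N\to\infty$ gives $\rho\ge(k+1)/4$. ∎

### 2.2 One unknown packet per cycle

**Theorem 2.** *If $m\ge1$ is an integer and $W\ge2(8m)^{mB}$, then $\rho\ge m/10$, even for $M=V=1$. Consequently $\rho=\Omega(x/\log(2+x))$, where $x=L/B$.*

*Proof.* Let $n=mB$ and $\gamma=8m$. For $1\le i\le n$ put
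$$w_i=\gamma^{n+1-i},\qquad b_i=\sum_{j>i}w_j\le\frac{2w_i}{\gamma}\le\frac{w_i}4 .$$
Choose independent gaps $g_1,\dots,g_n$. With probability $1/2$ the gap $g_i$ is *long* and equals $w_i$. Otherwise it is *short* and uniform in $\{1,\dots,w_i/2\}$. Set $a_1=0$ and $a_{i+1}=a_i+g_i$, so that $a_{n+1}\le w_1+b_1<W$.

One $U$-packet of profit 1 arrives in each of the cycles $0,\dots,a_{n+1}-1$. The packet $p_i$ of cycle $a_i$ has work $w_i$. All other packets are *fillers* of work $W$. An offline algorithm sends every $p_i$ whose gap is long, and so gains $n/2$ in expectation.

Call a packet *early* if the online algorithm finishes processing it before cycle $a_{n+1}$. No filler is early, and at most $B$ transmitted packets are not early.

Let $\sigma_i$ be the input that agrees with ours through cycle $a_i$ and then has one filler per cycle through cycle $W-1$. Call $i$ an *attempt* if, on $\sigma_i$, the algorithm processes $p_i$ in at least $w_i-b_i$ cycles of the window $N_i=[a_i,a_i+w_i)$. This depends only on $g_1,\dots,g_{i-1}$.

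If $p_i$ is early, then $w_i\le g_i+b_i$, so $g_i$ is long. The input then agrees with $\sigma_i$ through $N_i$, and at most $b_i$ cycles lie between $N_i$ and cycle $a_{n+1}$. Hence $i$ is an attempt.

Split the indices into $B$ blocks of $m$ consecutive indices. Fix $g_1,\dots,g_{i-1}$ such that $i$ is an attempt. We claim that, with probability at least $1/4$, it is the last attempt in its block.

On $\sigma_i$, the algorithm processes at most $b_i$ packets other than $p_i$ during $N_i$. Let $Y$ be the set of their arrival cycles. Condition on $g_i$ being short and on all later gaps. Each $a_j$ with $j>i$ is then uniform on $w_i/2$ values, so it lies in $Y$ with probability at most $2b_i/w_i\le1/(2m)$. Thus, with probability at least $1/4$, the gap $g_i$ is short and $a_j\notin Y$ for all later $j$ in the block.

Suppose this happens, and let $j$ be such an index. The inputs $\sigma_j$ and $\sigma_i$ differ only in the hidden work of the packets of cycles $a_{i+1},\dots,a_j$. None of these is parsed during $N_i$ on $\sigma_i$, so the two runs agree through $N_i$. Moreover $a_j+w_j\le a_i+w_i/2+b_i$, so $N_j\subseteq N_i$. Hence $p_j$ is not processed in $N_j$, and $j$ is not an attempt. This proves the claim.

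A block has at most one last attempt, so it has at most four attempts in expectation. The expected online throughput is at most $4B+B$, which gives $\rho\ge(mB/2)/(5B)=m/10$.

Finally, the hypothesis on $W$ holds whenever $m\log(8m)\le x-1$. This gives the last assertion for large $x$, and for bounded $x$ it follows from $\rho\ge1$. ∎

## 3. Algorithmic Concepts

**Sample and parse.** As in [1], we choose a $U$-packet by reservoir sampling [9] and parse it at once. We reserve one slot and every second cycle for this purpose.

**Simulate all classes together.** We run a virtual queue in which every class has a few slots and all classes share one processor. Random selection in the sense of [10] is applied to the virtual slots, and only when they do not all fit in the buffer.

**Use a fixed ranking.** A single order on the packets governs admission, push-out and service. The packets that can obstruct $p$ then behave in the same way whether or not $p$ is added to the sample. Obstructed packets of OPT can thus be charged without the sampling factor $M$. Charging by the density being processed is familiar from deadline scheduling, for example [11]. The geometric accounting of replacements goes back at least to [12].

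**Let waiting packets expire.** In a small buffer, a packet gives up its slot once enough profit has overtaken it. This rule is related to Landlord [13] and to local-ratio scheduling [14]. Here the threshold is tuned to $M$.

## 4. Competitive Algorithms

### 4.1 High-level Description

We round every profit down to a power of two. This costs a factor of at most two, and from now on $v$ denotes the rounded profit.

**Sampling.** A fair coin makes either the even or the odd cycles *listening* cycles. The others are *service* cycles, and packets arriving in them are discarded. A *round* is a listening cycle followed by a service cycle.

In a listening cycle, every arriving $K$-packet is *sampled* by its own fair coin. One more fair coin is tossed for the $U$-packets of the cycle. On heads, a uniformly random one of them is sampled, stored in the reserved slot and parsed. The sampled packets are *offered* to the virtual queue one at a time: first the $K$-packets in order of arrival, then the $U$-packet.

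**The virtual queue.** The packets are partitioned into $k$ *groups*, each with $s$ virtual slots. Every packet has a *rate* $\delta(p)$. A packet *outranks* another if it has a larger rate. Ties favor the earlier arrival, where the $K$-packets of a cycle count as earlier than its $U$-packets. The rules are as follows.

1. An offered packet is *rejected* if $s$ present packets of its group outrank it.
2. Otherwise it is *accepted*. It takes a vacant slot of its group, or, if there is none, it *pushes out* the lowest-ranked packet of the group and takes its slot.
3. In each service cycle, the highest-ranked present packet is *served*. A packet $p$ *completes*, and leaves, when it has been served $w(p)$ times.

### 4.2 Classification Mechanisms

For a base $R\ge2$, let $j(p)=\lfloor\log_Rw(p)\rfloor$ and $\delta(p)=v(p)/R^{j(p)+1}$. Then
$$\delta(p)\le v(p)/w(p)\le R\,\delta(p).\tag{2}$$

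**Work groups.** Packets are grouped by $j(p)$, with
$$R=\max\{2,\min\{B,L/\log L\}\},\qquad k=1+\lfloor\log_RW\rfloor,\qquad s=\lceil B/R\rceil .$$

**Profit groups.** Packets are grouped by $v(p)$, with $R=2$, $k=\ell$ and $s=\lceil B/\ell\rceil$.

### 4.3 The Mirror Algorithm

At the start, Mirror chooses $\min\{B-1,ks\}$ of the $ks$ virtual slots uniformly at random. It stores the packets that occupy these slots, and processes a stored packet whenever the virtual queue serves it. Of the other packets it keeps only a record.

The virtual queue does not depend on the choice of slots. Hence Mirror transmits each completed packet with probability at least $1/\mu$, where
$$\mu=\max\{1,\ ks/(B-1)\}.$$

### 4.4 Performance Analysis

**Theorem 3.** *Let $M\ge1$ and $B\ge2$. Without knowing $M$, Mirror has competitive ratio*

*(a) $O(M+H+MH/B)$ with work groups;*

*(b) $O(M+\ell+(M+L)\ell/B)$ with profit groups.*

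The proof is in Appendix B.

## 5. Improved Algorithms

For small buffers, Theorem 3 still contains a product of $M$ and a logarithm. We now add two policies that reduce it. We use work groups, and set
$$h=B+3L,\qquad\theta=h/M,\qquad c=\max\{B-1,\lceil L/\sqrt M\rceil\}.$$

**Filter.** A packet $z$ accepted by the virtual queue is *live* until it leaves that queue or *expires*. It expires as soon as one of the following holds:

* **(E1)** The survivors that have completed since $z$ was accepted have total profit at least $\theta v(z)$.
* **(E2)** A packet that outranks $z$ and has profit at least $\theta v(z)$ is present in the virtual queue.

Here a *survivor* is a packet that is still live when it completes. The conditions are checked after every offer, including that of $z$, and after every completion. Expiry is only a label and does not affect the virtual queue.

Filter simulates a *cache* of $c$ positions. A packet is removed from the cache when it stops being live. After these removals, a newly accepted live packet is inserted. If there are then $c+1$ packets, one of least profit, possibly the new one, is *evicted*. A cached packet never changes position.

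At the start, Filter chooses $B-1$ positions uniformly at random. It stores the packets in these positions and processes them whenever the virtual queue serves them.

**Single.** This policy chooses $i\in\{0,\dots,L-1\}$ uniformly at random and considers only sampled packets of work at most $2^{i+2}$. It keeps one packet, and replaces it only by a strictly more profitable one. It serves the kept packet $p$ in every service cycle, and the slot is vacated after $w(p)$ services.

**Mix** runs one of Mirror, Filter and Single, chosen uniformly at random.

**Theorem 4.** *For all $M\ge1$, $B\ge2$, $V$ and $W$, the algorithm Mix, given $M$ and $W$, has competitive ratio*
$$O\big(M+H+\sqrt M\,L/B\big).$$

The proof is in Appendix C.

**Corollary 5.** *Let $M\ge1$ and $B\ge2$.*

*(a) If $B\ge\log W$ or $M\ge\log^2W$, then $\rho=\Theta(\min\{VW,\ M+\min\{\ell,L/\log L\}\})$.*

*(b) If $V\ge W$, and either $M\le(B/\log B)^2$ or $M\ge(L/B)^2$, then $\rho=\Theta(\min\{VW,\ M+H\})$.*

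*(c) If $M=V=1$, then $\rho=O(1)$ if and only if $B=\Omega(\log W)$.*

*Proof.* First, greedy FIFO without push-out is $(W+1)V$-competitive. Consider a maximal busy period in which it finishes $n$ packets. If it rejects nothing, only $n$ packets arrive in the period. Otherwise $n\ge B$. The period lasts at most $nW$ cycles, so OPT transmits at most $nW+B\le(W+1)n$ of its arrivals.

The lower bounds in (a) and (b) follow from (1) and Theorem 1.

For the upper bound in (a), suppose that $B\ge\log W$. Then $L=O(B)$ and $H=O(L/\log L)$. Theorem 3(a) gives $O(M+L/\log L)$, and Theorem 3(b) gives $O(M+\ell)$ when $\ell\le L$. If instead $M\ge\log^2W$, Theorem 4 gives $O(M)$.

In (b), the term $\sqrt M\,L/B$ of Theorem 4 is at most $L/\log B\le H$ in the first case and at most $M$ in the second.

Part (c) follows from Theorem 2 and Theorem 3(b). ∎

## 6. Practical Implementation

Each policy stores at most $B-1$ packets besides the one in the reserved slot. A drop caused by the offer of a $U$-packet is carried out in the next arrival step, which frees the reserved slot before the next listening cycle.

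The simulation does not count parsing as service, so a real packet may leave before its virtual copy. For the same reason, idle cycles may be given to any stored packet without changing the simulation. This makes the policies work-conserving and does not reduce their throughput.

With work groups, Mirror needs $W$ and $B$ but neither $M$ nor $V$. With profit groups, it needs only $V$ and $B$. In particular, for $B\ge\log W$ the ratio of Corollary 5(a) is attained without knowing $M$, by choosing uniformly among these two algorithms and greedy FIFO.

## 7. Conclusions and Future Work

For $B\ge\log W$, the costs of unknown and of heterogeneous traffic add, and our bounds match in all four parameters. For every $B\ge2$, the ratio is $O(M+\log^2W)$ when $M$ is known.

Three questions about small buffers remain.

1. For $V\ge W$ and $(B/\log B)^2<M<(L/B)^2$, our bounds differ by a factor of at most $O(\sqrt L)$. Is the term $\sqrt M\,L/B$ necessary?
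2. What is the exact dependence on $V<W$ when $B<\log W$ and $M<\log^2W$?
3. Can the ratio of Theorem 4 be achieved without knowing $M$?

## Appendix A. Preliminaries

### A.1 The virtual queue

Write $v(X)$ for the total profit of a set $X$ of packets. Let $A$ be the total profit of the completed packets. Let $\Lambda$ be the sum, over all rounds, of the rate of the packet served, where an idle round contributes zero. An offer and the push-out it causes count as one step.

Both classifications have the following properties, for every packet $p$ of the input.

* **(P1)** What happens to the packets that outrank $p$ depends only on which of them are sampled. Indeed, a packet is rejected or pushed out exactly when $s$ present packets of its group outrank it, and is served exactly when no present packet outranks it.
* **(P2)** Packets of $p$'s group that outrank $p$ have profit at least $v(p)$. The number of them that are present decreases only when one of them completes.

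If $z$ completes, let its *heir* be $z$ itself. If $z$ is pushed out by $z'$, let its heir be the heir of $z'$. From the push-out of $z$ until the completion of its heir, some packet that outranks $z$ is always present.

**Lemma 6.** *(a) With work groups, the packets with heir $q$ each have profit at most $v(q)$, and together have profit at most $2v(q)$. Hence the accepted packets have total profit at most $2A$, and $\Lambda\le2A$.*

*(b) With profit groups, $\Lambda\le(1+L/s)A$.*

*Proof.* By (2), a packet contributes at most its profit to $\Lambda$.

(a) If $z'$ pushes out $z$, then $z'$ is offered later and outranks $z$. So its rate is strictly larger, and $v(z')\ge2v(z)$. Every packet pushes out at most one other. The packets with heir $q$ therefore form a chain along which profits at least double.

(b) Call a packet *wasted* if it is served and later pushed out. Fix a group and one of its at most $L$ rates, say $y$. When a wasted packet $z$ of rate $y$ is pushed out, the group consists of $s$ packets that outrank $z$. None of them was present when $z$ was served. So they were offered after $z$, and their rates exceed $y$.

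The number of packets of rate above $y$ in the group decreases only by completions. It must reach zero before the next wasted packet of rate $y$ in the group is first served, and also before the run ends. Thus, if $n$ packets of the group complete, at most $n/s$ packets of each rate are wasted. All packets of the group have the same profit, so the total wasted profit is at most $LA/s$. ∎

### A.2 Comparison with the optimum

Fix the input and an optimal schedule. Let $\mathcal O$ be the set of packets that it transmits and that arrive in listening cycles. On average over the two choices of listening cycles, $v(\mathcal O)$ is half the optimal throughput. It therefore suffices to fix this choice and bound $v(\mathcal O)$. All expectations below are conditional on it, including the expected throughput $TP(\cdot)$ of a policy.

Let $T$ be the set of cycles in which OPT processes a packet of $\mathcal O$. For $t\in T$, let $p_t$ be that packet, with work $w_t$ and profit $v_t$. Let $a_t$ be the round in which it arrives, and $r_t$ the round containing $t$. Define the interval of rounds
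$$I_t=[a_t,\ r_t+2w_t-1].$$
We have $v(\mathcal O)=\sum_{t\in T}v_t/w_t$. The *cost* of a family of events $F=(F_t)_{t\in T}$ is the random variable
$$\|F\|=\sum_{t\in T}\frac{v_t}{w_t}\mathbf 1[F_t].$$

**Lemma 7.** *Suppose that each $F_t$ is determined by the set of sampled packets that outrank $p_t$. Let $X$ be a random set of packets that contains $p_t$ whenever $p_t$ is sampled and $F_t$ fails. Then*
$$v(\mathcal O)\le2\,\mathbb E\|F\|+2M\,\mathbb E\,v(X).$$

*Proof.* Consider the coin of $p_t$: its own coin if it is a $K$-packet, and the coin of its cycle otherwise. The set of sampled packets other than $p_t$ has the same distribution given that $p_t$ is sampled as given that this coin shows tails. For a $U$-packet, this is because both conditions exclude all other $U$-packets of the cycle and affect nothing else. Hence
$$\Pr[F_t\mid p_t\text{ sampled}]=\Pr[F_t\mid\text{tails}]\le2\Pr[F_t].$$
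Since $p_t$ is sampled with probability at least $1/(2M)$,
$$\Pr[F_t\text{ fails}\mid p_t\text{ sampled}]\le2M\Pr[p_t\in X].$$
Add the two inequalities, multiply by $v_t/w_t$, and sum over $t$. ∎

**Lemma 8.** *For every round $r$, with $h=B+3L$,*
$$\sum_{t:\ a_t\le r\le r_t}\frac1{w_t}\le B\qquad\text{and}\qquad\sum_{t:\ r\in I_t}\frac1{w_t}\le h.$$

*Proof.* If $a_t\le r\le r_t$, then OPT holds $p_t$ in the processing step of the listening cycle of round $r$. There are at most $B$ such packets, and each contributes at most 1.

The other terms of the second sum have $d=r-r_t\in[1,2w_t-1]$, so $1/w_t\le2/(d+1)$. A round has two cycles, so these terms total at most
$$\sum_{d=1}^{2W-1}\frac4{d+1}\le4\ln(2W)\le3L.\qquad∎$$

Given $t$, call a round *free* if no packet that outranks $p_t$ is served in it. Equivalently, no such packet is present in its service cycle. For $y>0$, define the following events.

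* $C_t$: for some $n\ge1$, more than half of the rounds $r_t,\dots,r_t+n-1$ are not free.
* $D_t(y)$: the packets that outrank $p_t$ and complete in the rounds $[a_t,r_t]$ have total profit at least $yv_t$.
* $D_t^+(y)$: the same holds with $I_t$ in place of $[a_t,r_t]$.

By (P1), these events are determined by the sampled packets that outrank $p_t$.

**Lemma 9.** *$\|C\|\le4R\Lambda$, $\ \|D(y)\|\le BA/y$, and $\|D^+(y)\|\le hA/y$.*

*Proof.* For the first bound we use the covering proof of the one-sided maximal inequality. For $\xi>0$, let $n_\xi$ be the number of rounds that serve a packet of rate at least $\xi$. Then $\int_0^\infty n_\xi\,d\xi=\Lambda$. Let $U_\xi$ be the set of rounds that start an interval in which more than half of the rounds are of this kind.

Take such an interval for the first round of $U_\xi$, then one for the first round of $U_\xi$ not yet covered, and so on. These intervals are disjoint and cover $U_\xi$, so $|U_\xi|\le2n_\xi$. If $C_t$ holds, then $r_t\in U_\xi$ for all $\xi\le\delta(p_t)$. By (2),
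$$\|C\|\le R\sum_t\delta(p_t)\mathbf 1[C_t]\le R\int_0^\infty2|U_\xi|\,d\xi\le4R\Lambda .$$

For the other bounds, let $f(r)$ be the profit completed in round $r$. If $D_t(y)$ holds, then $v_t\le y^{-1}\sum_{r=a_t}^{r_t}f(r)$. Divide by $w_t$, sum over $t$, and apply Lemma 8. The proof for $D^+(y)$ is the same. ∎

**Lemma 10.** *Suppose that $p_t$ is sampled and $C_t$ fails. Then round $r_t$ is free, and there is a free round $e_t\in[r_t,r_t+2w_t-1]$ such that:*

*(a) if $p_t$ is rejected, then $D_t(s)$ holds;*

*(b) if $p_t$ is accepted, then it leaves the virtual queue by the end of round $e_t$;*

*(c) if $p_t$ is pushed out, then $D_t^+(s)$ holds.*

*Proof.* Taking $n=1$ in the definition of $C_t$ shows that $r_t$ is free. Taking $n=2w_t$ shows that $[r_t,r_t+2w_t-1]$ contains at least $w_t$ free rounds. Let $e_t$ be the $w_t$-th of them. While $p_t$ is present, it is served in every free round. This proves (b).

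If $p_t$ is rejected, then $s$ present packets of its group outrank it at that moment. No such packet is present in the service cycle of $r_t$. By (P2), at least $s$ such packets complete in between, each of profit at least $v_t$. This proves (a).

By (b), a push-out of $p_t$ occurs before the service of round $e_t$. The same argument, with $e_t$ in place of $r_t$, proves (c). ∎

## Appendix B. Proof of Theorem 3

In both parts we use $\mathbb EA\le\mu\,TP(\mathrm{Mirror})$.

*Proof of (a).* We first estimate the parameters. We have $R\le\min\{B,2H\}$ and $\log R=\Omega(\log\min\{B,L\})$, so $k=O(H)$. Also $B/R\le s\le2B/R$.

If $R=B$, then $ks=k=O(H)$. If $R<B$, then $R\ge L/\log L$, so $k=O(L/\log L)=O(R)$ and $ks=O(B)$. In both cases,
$$\mu=O(1+H/B)\qquad\text{and}\qquad R\mu=O(H).\tag{3}$$

Let $F_t=C_t\cup D_t(s)$, and let $X$ be the set of accepted packets. By Lemma 10(a), Lemma 7 applies. Lemmas 6(a) and 9 give $\|F\|\le8RA+BA/s\le9RA$ and $v(X)\le2A$. Therefore
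$$v(\mathcal O)\le(18R+4M)\,\mathbb EA=O(M+H+MH/B)\,TP(\mathrm{Mirror}).\qquad∎$$

*Proof of (b).* Let $F_t=C_t\cup D_t^+(s)$, and let $X$ be the set of completed packets. Since $D_t(s)\subseteq D_t^+(s)$, Lemma 10 shows that Lemma 7 applies. Lemmas 6(b) and 9 give
$$v(\mathcal O)\le\Big(16\Big(1+\frac Ls\Big)+\frac{2h}s+2M\Big)\mathbb EA=O\Big(M+\frac hs\Big)\mathbb EA .$$
Here $B\le\ell s\le B+\ell$, so $\mu\le2\ell s/B$. Hence
$$\Big(M+\frac hs\Big)\mu\le2M\Big(1+\frac\ell B\Big)+2\ell\Big(1+\frac{3L}B\Big),$$
which is $O(M+\ell+(M+L)\ell/B)$. ∎

## Appendix C. Proof of Theorem 4

Let $S$ be the total profit of the survivors, and $G$ that of the survivors that are never evicted from the cache. Let $Z_i$ be the profit completed by Single when it chooses $i$, and put $Z=\frac1L\sum_iZ_i$. Then
$$\mathbb EA\le\mu\,TP(\mathrm{Mirror}),\qquad\mathbb EG\le\frac c{B-1}\,TP(\mathrm{Filter}),\qquad\mathbb EZ\le TP(\mathrm{Single}).\tag{4}$$

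We first bound the profit lost by eviction.

**Lemma 11.** *$S\le G+6\theta A/c$.*

*Proof.* Let $\Pi$ be the total profit of the survivors completed so far. When a survivor $u$ completes, $\Pi$ crosses a half-open segment of length $v(u)$. These segments are disjoint. For an accepted packet $z$, let $\Pi_z$ be the value of $\Pi$ at its acceptance. By (E1), $\Pi<\Pi_z+\theta v(z)$ while $z$ is live.

Suppose that a survivor $u$ is evicted. At that moment $u$ is live, and the cache holds $c$ other live packets $z$ with $v(z)\ge v(u)$. We claim that each of them satisfies $v(u)\le\theta v(z)$. This is clear if $\theta\ge1$. If $\theta<1$, then $z$ does not outrank $u$, since otherwise $u$ would have expired by (E2). So $u$ outranks $z$, and the claim follows from (E2) because $z$ is live.

At the eviction, $\Pi$ lies in $[\Pi_z,\Pi_z+\theta v(z))$. It grows by less than $\theta v(u)\le\theta v(z)$ before $u$ completes, and then by $v(u)\le\theta v(z)$. Thus the segment of $u$ lies in $[\Pi_z,\Pi_z+3\theta v(z))$ for $c$ different accepted packets $z$. Since the segments are disjoint, Lemma 6(a) gives
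$$c\,(S-G)\le3\theta\sum_{z\text{ accepted}}v(z)\le6\theta A.\qquad∎$$

We need two more events.

* $P_t$: the survivors that outrank $p_t$ and complete in $I_t$ have total profit at least $\theta v_t$.
* $Q_t$: some packet that outranks $p_t$, with profit at least $\theta v_t$ and work at most $2w_t$, is offered in the rounds $[r_t,r_t+2w_t-1]$.

Every other packet that completes while $z$ is present outranks $z$. By (P1) and induction down the ranking, whether a sampled packet $z$ is a survivor depends only on the sampled packets that outrank $z$. Hence $P_t$, like $Q_t$, is determined by the sampled packets that outrank $p_t$.

**Lemma 12.** *$\|P\|\le MS$ and $\|Q\|\le11MZ$.*

*Proof.* The argument for $D^+(y)$ in Lemma 9, counting only survivors, gives $\|P\|\le hS/\theta=MS$.

For the second bound, fix $i$, put $\tau=2^{i+2}$, and consider the run of Single with this $i$. Let $t$ satisfy $2^i\le w_t<2^{i+1}$, and suppose that $Q_t$ holds. The packet witnessing $Q_t$ has work less than $\tau$. So just after its offer, Single keeps a packet $z$ with $v(z)\ge\theta v_t$. Charge $t$ to $z$.

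Single keeps a packet for at most $\tau$ rounds. Hence the round in which it accepted $z$ differs from $r_t$ by less than $\tau$. So fewer than $4\tau$ cycles are charged to $z$, and each has $v_t/w_t\le4v(z)/(\theta\tau)$. Their total cost is at most $16v(z)/\theta$.

Every replacement at least doubles the profit, so the packets accepted in this run have total profit at most $2Z_i$. Summing over $i$ and using $h\ge3L$,
$$\|Q\|\le\frac{32LZ}{\theta}=\frac{32L}{h}\,MZ\le11MZ.\qquad∎$$

**Lemma 13.** *Let $F_t=C_t\cup D_t(s)\cup D_t(\theta)\cup P_t\cup Q_t$. If $p_t$ is sampled and $F_t$ fails, then $p_t$ is accepted and its heir is a survivor.*

*Proof.* By Lemma 10(a), $p_t$ is accepted. Let $q$ be its heir. Then $q$ equals or outranks $p_t$, and $v(q)\ge v_t$.

The packet $q$ completes by round $e_t$. If $q=p_t$, this is Lemma 10(b). Otherwise $p_t$ is pushed out before the service of round $e_t$. From then until $q$ completes, a packet that outranks $p_t$ is present. Since $e_t$ is free, $q$ completes before that round. Thus $q$ is present only in the rounds $[a_t,e_t]\subseteq I_t$.

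Suppose that $q$ expires by (E1). The survivors responsible outrank $q$, complete in $I_t$, and have total profit at least $\theta v(q)\ge\theta v_t$. Then $P_t$ holds, a contradiction.

Suppose that $q$ expires by (E2) because of a packet $u$, and let $u'$ be the heir of $u$. Then $u'$ outranks $p_t$ and $v(u')\ge\theta v_t$. From the expiry of $q$ until $u'$ completes, a packet that outranks $p_t$ is present. Since $e_t$ is free, $u'$ completes in a round of $[a_t,e_t)$. There are two cases.

* If $u'$ completes by round $r_t$, then $D_t(\theta)$ holds.
* Otherwise $u'$ is offered after round $r_t$, because that round is free. It is then offered and fully served between rounds $r_t$ and $e_t$. So $w(u')\le2w_t$, and $Q_t$ holds.

Both cases are contradictions. Hence $q$ never expires. ∎

*Proof of Theorem 4.* Let $X$ be the set of accepted packets whose heirs are survivors. By Lemma 6(a), $v(X)\le2S$. For the events of Lemma 13, we obtain from Lemmas 6(a), 9 and 12, and from $B/s\le R$, that
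$$\|F\|\le\Big(9R+\frac{BM}h\Big)A+MS+11MZ .$$
Lemma 7, followed by Lemma 11 and the identity $M\theta=h$, now gives
$$v(\mathcal O)\le\Big(18R+\frac{2BM}h+\frac{36h}c\Big)\mathbb EA+6M\,\mathbb EG+22M\,\mathbb EZ .\tag{5}$$

It remains to substitute (4) into (5). By the choice of $c$, we have $h/c\le2+3\sqrt M$ and $c\le B+L/\sqrt M$. Using (3) and $H\le L$,
$$R\mu=O(H),\qquad\frac{BM}h\,\mu=O\Big(M\,\frac{B+H}{h}\Big)=O(M),$$
$$\frac hc\,\mu=O\Big(\sqrt M+\frac{\sqrt M\,L}B\Big),\qquad\frac{Mc}{B-1}=O\Big(M+\frac{\sqrt M\,L}B\Big).$$
Each of the three policies has expected throughput at most $3\,TP(\mathrm{Mix})$. Therefore
$$v(\mathcal O)=O\big(M+H+\sqrt M\,L/B\big)\,TP(\mathrm{Mix}).$$
Averaging over the choice of listening cycles and undoing the rounding of profits costs a further factor of at most four. ∎
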